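# Few-shot Mechanism Transfer with Hidden Confounders: Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

*Mechanism transfer* (Teshima et al., 2020) adapts a regressor to a new domain by inverting a shared generating mechanism and reshuffling the independent components of $n$ target examples. A hidden confounder makes the inversion impossible. We determine how much of the gain survives when the mechanism is given and the components are bounded and fixed in number.

Let the mechanism be $\alpha$-Hölder with $\alpha\ge1$. Let the component densities be $\beta$-Hölder, where $\beta=0$ allows arbitrary distributions. For choosing a Lipschitz predictor of $d\ge3$ features under the absolute loss, the minimax excess risk at the worst mechanism has exact order $n^{-r}$, where
$$r=\frac12-\frac{d-2}{4(\alpha+\beta+1)d-6}.$$
This exponent exceeds $3/8$ in every dimension, but never reaches the value $1/2$ available without hidden variables. One weak confounder with a known distribution suffices for the lower bound. Under the squared loss, with $d\ge2$ and $\beta=0$, the exact order is $n^{-(4\alpha+2)/(4\alpha+7)}$ for $\alpha<2$. The fully observed exponent $2/3$ is recovered precisely when $\alpha\ge2$.

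## 1 Introduction

Few-shot domain adaptation (DA) needs an assumption that links the source domains to a sparsely sampled target. Teshima et al. (2020) proposed that every domain generates its labeled data as $Z=f(S)$. The *mechanism* $f$ is shared, while the distributions of the independent components (ICs) of $S$ may change freely. Their algorithm estimates $f$ from the sources, recovers the target ICs, and trains on all recombinations of them.

The appeal of this approach is its weak dependence on dimension. For Lipschitz functions, they bound the leading complexity term of their excess risk bound by $O(n^{-1/3})$ in every dimension (their Remark 3). Both the algorithm and the analysis require $f$ to be invertible. In causal terms, every variable must be observed, and they leave unobserved confounders as future work (their Section 5.3).

With a confounder, the ICs cannot be recovered, and even their distributions need not be identifiable. Standard arguments leave the attainable rate open. Empirical risk minimization over Lipschitz predictors of $d\ge3$ features guarantees $n^{-1/d}$. Covering the set of IC distributions gives $n^{-1/3}$. Observing the ICs gives $n^{-1/2}$. We show that the answer is none of these.

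**Our contributions.**

1. We give a transfer method that never inverts the mechanism (Section 3). For bounded Lipschitz losses, a Lipschitz mechanism and any fixed number of bounded ICs, its estimation error is $o(n^{-3/8})$ (Theorem 2).
2. We construct a model with one hidden confounder on which no learner choosing a Lipschitz predictor under the absolute loss beats our bound by more than a constant factor, even if it knows the mechanism (Theorem 3). The construction also settles the rate in Wasserstein distance.
3. For the squared loss and arbitrary IC distributions, we show that hidden variables lower the minimax exponent exactly when the mechanism has fewer than two derivatives (Theorem 4).

The table shows the rates for Lipschitz predictors, at the worst known mechanism.

| Loss | All variables observed | Hidden variables, $\alpha=1$, $\beta=0$ | Hidden variables, general |
|---|---|---|---|
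| Absolute, $d\ge3$ | $O(n^{-1/2})$ | $n^{-(3d-1)/(8d-6)}$ | $n^{-r}$ |
| Squared, $d\ge2$, $\beta=0$ | $n^{-2/3}$ | $n^{-6/11}$ | $n^{-(4\alpha+2)/(4\alpha+7)}$ for $\alpha<2$ |

## 2 Problem Setup

**Notation.** A labeled example is $Z=(X,Y)\in\mathcal Z=[-L,L]^D$, where $X$ has $d=D-1$ coordinates. We write $[k]=\{1,\dots,k\}$ and $\mu\phi=\int\phi\,d\mu$. The push-forward of $Q$ by $f$ is $f_\sharp Q$, the 1-Wasserstein distance is $W_1$, and the density of $\mathcal N(0,h^2I_D)$ is $\gamma_h$. The Hellinger distance is $\mathrm{Hel}(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|_2$.

For $\alpha>0$, let $k=\lceil\alpha\rceil-1$. The $C^\alpha$ norm is the maximum of the sup norms of the derivatives up to order $k$ and the $(\alpha-k)$-Hölder constants of those of order $k$. Thus $\alpha=1$ means Lipschitz and $\alpha=2$ means $C^{1,1}$. Constants $c,C>0$ may depend on the dimensions and on the fixed parameters of the classes below. They never depend on $n$, $f$ or $Q$.

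**Basic setup: Few-shot regression.** We observe $n$ independent draws from a target distribution $P$, with empirical distribution $P_n$. Given a class $\mathcal G$ and losses $\ell_g=\ell(g,\cdot)$, we seek $g\in\mathcal G$ with small risk $R(g)=P\ell_g$. The *excess risk* is $R(g)-\inf_{\mathcal G}R$. Losses are extended to $\mathbb R^D$ by projecting onto $\mathcal Z$.

**Assumption 1.** (i) Every $\ell_g$ is $L_\ell$-Lipschitz and bounded by $L_\ell$. (ii) For some $p>2$ and $A<\infty$, and all $\epsilon\in(0,1]$, the class $\{\ell_g\}$ contains a sup-norm $\epsilon$-net of size at most $\exp(A\epsilon^{-p})$.

Our main example is the class $\mathcal G_{\rm Lip}$ of 1-Lipschitz functions $[-L,L]^d\to[-1,1]$. With the absolute loss and $d\ge3$, it satisfies Assumption 1 with $p=d$. In general, (i) implies (ii) with $p=\max(D,3)$. Both facts follow from the entropy of Lipschitz functions (Wainwright, 2019, Example 5.10).

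**Key assumption.** The target is $P=f_\sharp Q$, where $Q$ is a product distribution on $[0,1]^M$. We allow $M>D$, and $f$ need not be injective.

- For $\alpha\ge1$, $\mathcal F_\alpha$ is the set of maps $[0,1]^M\to\mathbb R^D$ whose coordinates have $C^\alpha$ norm at most $L$.
- $\mathcal Q_0$ is the set of all product distributions.
- For $\beta>0$, $\mathcal Q_\beta$ consists of those whose marginals have densities on $[0,1]$ with $C^\beta$ norm at most $L$.

Throughout, $t=\alpha+\beta$ and
$$r(t,p)=\frac12-\frac{p-2}{(4t+4)p-6},\qquad\text{so that}\qquad \frac38\le\frac{2t+1}{4t+4}<r(t,p)<\frac12 .$$

The source domains are related to the target only through $f$, so at best they reveal $f$. We therefore measure the limits of transfer by
$$\mathfrak M_n=\sup_{f\in\mathcal F_\alpha}\ \inf_{\hat g}\ \sup_{Q\in\mathcal Q_\beta}\ \mathbb E\Big[R(\hat g)-\inf_{\mathcal G}R\Big].$$
The infimum is over possibly randomized learners that know $f$ and return a member of $\mathcal G$. All lower bounds assume that $L$ exceeds a constant depending only on $\alpha,\beta,D$.

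**Example: Structural equation models with confounders.** Take an acyclic structural equation model with $M$ variables and independent noises, and observe $D$ of the variables. Expressing the observed variables in terms of the noises gives $f$. Teshima et al. (2020) treat invertible $f$ with $M=D$. The analogue of their smoothness conditions is $\alpha=2$, $\beta=1$.

## 3 Proposed Method: Mechanism Transfer without Inversion

The method takes an estimate $\hat f\in\mathcal F_\alpha$ that is independent of the target sample. It fits a distribution for the ICs without assigning IC values to individual examples.

### 3.1 Step 1: Build test functions from $\hat f$

For a parameter $\kappa\in(0,1/2]$, define
$$m(h)=\max\big\{(n/h^3)^{1/(2t+2)},\,h^{-1-\kappa}\big\},\qquad \epsilon_h=\sqrt{m(h)/n}. \tag{1}$$
In this section $\kappa=1/2$. Choose a power of two $h_0\le1$ with $h_0\asymp n^{-1/((2t+2)p-3)}$. Put $h_j=2^{-j}h_0$ for $0\le j\le J_n=\lceil\log_2n\rceil$.

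Appendix A shows that the smoothed model $\{\hat f_\sharp Q*\gamma_{h_j}:Q\in\mathcal Q_\beta\}$ has an $L^1$-net $\mathcal N_j$ of radius $C\epsilon_{h_j}$ and size at most $e^{Cm(h_j)}$. Set
$$\mathcal T_j=\{\operatorname{sign}(u-u')*\gamma_{h_j}:u,u'\in\mathcal N_j\}.$$
Let $\mathcal L_0$ be the $h_0$-net of the loss class given by Assumption 1.

### 3.2 Step 2: Fit the target IC distribution

For a signed measure $\mu$, define
$$\|\mu\|_*=\max_{\phi\in\mathcal L_0}|\mu\phi|+\sum_{j=0}^{J_n}h_j\max_{\tau\in\mathcal T_j}|\mu\tau| .$$
Choose $\hat Q\in\mathcal Q_\beta$ to minimize $\|\hat f_\sharp Q-P_n\|_*$. The first term matches the data on the coarse part of the losses. The second uses the mechanism to control the finer scales.

### 3.3 Step 3: Synthesize target data and fit the predictor

The augmented distribution is $\hat P=\hat f_\sharp\hat Q$. Return a minimizer $\check g\in\mathcal G$ of $\check R(g)=\hat P\ell_g$. All minimizations are carried out to accuracy $1/n$ over countable dense subsets, which ensures existence and measurability.

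## 4 Theoretical Insights

### 4.1 Benchmark: Fully observed case

The method of Teshima et al. (2020) takes $\hat Q$ to be the product of the empirical marginals of the recovered ICs. We call it *shuffling*. The following benchmark uses standard arguments.

**Theorem 1 (Observed components).** *Let $f\in\mathcal F_1$ be known and injective, and let $Q\in\mathcal Q_0$. Under Assumption 1(i), shuffling has expected excess risk at most $Cn^{-1/2}$. For the squared loss on $\mathcal G_{\rm Lip}$, the bound improves to $Cn^{-2/3}$.*

*The latter rate is optimal: for $M=D$, every $\alpha\ge1$ and every $n$, some injective $f\in\mathcal F_\alpha$ has minimax excess risk at least $cn^{-2/3}$ over $\mathcal Q_0$.*

### 4.2 Excess risk bound: Any fixed number of hidden variables

**Theorem 2 (Excess risk bound).** *Suppose that Assumption 1 holds and that $\hat f\in\mathcal F_\alpha$ is independent of the target sample. Let $P$ be any distribution on $\mathcal Z$, and let $\eta=\inf_{Q\in\mathcal Q_\beta}W_1(P,\hat f_\sharp Q)$. With probability at least $1-\delta$, both $\sup_g|\check R(g)-R(g)|$ and the excess risk of $\check g$ are at most*
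$$\underbrace{C\eta\log(e+1/\eta)}_{\text{Approximation error}}+\underbrace{Cn^{-r(t,p)}+C\sqrt{\log(1/\delta)/n}}_{\text{Estimation error}} .$$

If $P=f_\sharp Q$ with $Q\in\mathcal Q_\beta$, then $\eta\le\mathbb E|f(S)-\hat f(S)|$. The first term therefore vanishes when $\hat f=f$, and it involves no derivatives of $f-\hat f$.

Theorem 2 of Teshima et al. (2020) assumes invertibility, smooth IC densities and polynomial covering numbers. None of these is needed here. Even for $\alpha=1$ and $\beta=0$, the estimation error is of smaller order than their $n^{-1/3}$ complexity bound for Lipschitz functions.

### 4.3 Matching lower bound: One hidden confounder

**Theorem 3 (Exact minimax rate).** *Let $\alpha\ge1$, $\beta\ge0$ and $M\ge D+1$, and let $L$ be sufficiently large.*

*(a) For $d\ge3$ and the absolute loss on $\mathcal G_{\rm Lip}$, we have $\mathfrak M_n\asymp n^{-r(t,d)}$. If $\beta=0$, a single mechanism gives the lower bound for all $n$.*

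*(b) For $D\ge3$, with the infimum taken over all estimators that know $f$,*
$$\sup_{f\in\mathcal F_\alpha}\inf_{\hat P}\sup_{Q\in\mathcal Q_\beta}\mathbb E\,W_1(\hat P,f_\sharp Q)\asymp n^{-r(t,D)} .$$

At the smoothness $\alpha=2$, $\beta=1$, the exponent in (a) is $(7d-1)/(16d-6)$.

In the hard instance, only the distribution of $S_1$ is unknown. The confounder $H$ blurs $S_1$ slightly through $X_1=S_1+hH$. The density of $S_1$ has many bumps much narrower than $h$, and the mechanism lets each bump displace $X_2$ along its own pattern in the remaining features. Very fine detail of a univariate density thus becomes coarser detail of a multivariate one, to which a Lipschitz loss is sensitive.

If $H$ were revealed, Theorem 1 would give $n^{-1/2}$. With $H$ hidden, each bump can be learned only through its faint effect on $X_2$.

### 4.4 Squared loss: A threshold at two derivatives

**Theorem 4 (Squared loss).** *Let $d\ge2$, $\beta=0$ and $M\ge D+1$, and let $L$ be sufficiently large. For the squared loss on $\mathcal G_{\rm Lip}$,*
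$$\mathfrak M_n\asymp n^{-\frac{4\alpha+2}{4\alpha+7}}\quad(1\le\alpha<2),\qquad \mathfrak M_n=n^{-2/3+o(1)}\quad(\alpha\ge2).$$
*For $\alpha<2$, a single mechanism gives the lower bound for all $n$.*

These exponents depend on neither $d$ nor $M$.

## 5 Related Work and Discussion

### 5.1 Causality for transfer learning

Gajewski et al. (2026) develop data augmentation from the residuals of a causal model. Chen and Bühlmann (2021) analyze DA under linear structural causal models. Ha and Chen (2025) include confounded shifts and few target labels in the linear setting. Kostin et al. (2026) study the finite-sample value of known causal invariances. Our model instead has a general nonlinear mechanism, and every noise distribution may shift nonparametrically.

### 5.2 Estimation of structured distributions

Holzman et al. (2026) give uniform convergence guarantees for the product of empirical marginals. Bartl and Eckstein (2025) obtain Wasserstein rates for graphical models with unknown regular kernels, governed by a local dimension of the graph. In both works, the coordinates that carry the independence structure are observed.

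With hidden coordinates, the natural baseline is minimum-distance estimation (Yatracos, 1985). Product distributions on $[0,1]^M$ have $W_1$-entropy $O(1/\epsilon)$, which gives the rate $n^{-1/3}$. Our method applies Yatracos's comparison tests separately at each scale. Multiscale bounds on Wasserstein distances go back to Dudley (1969); see also Niles-Weed and Berthet (2022).

Our entropy bound uses Maurey's sampling argument (Pisier, 1981) and the multiwavelets of Alpert (1993). The idea of combining sampling with the regularity of a dictionary appears in Makovoz (1996) and Siegel and Xu (2024). The latter is the closest technical result. It gives entropy numbers $O(m^{-s-1/2})$ for the convex hull of an $s$-smooth curve in a type-2 space. We need a bound for products of $M$ unknown measures, in $L^1$ and Hellinger distance, with the sharp dependence on the smoothing scale. Our lower bounds use Assouad's hypercube method (Tsybakov, 2009).

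### 5.3 Scope of the results

We do not address how to identify a non-invertible mechanism from source data. Like the bound of Teshima et al. (2020), Theorem 2 applies to any independent estimate in the stated class. The rates are worst-case over mechanisms, and particular mechanisms can be easier. The lower bound in Theorem 3(a) concerns learners that return a member of $\mathcal G_{\rm Lip}$. Our constants can grow exponentially or faster with $M$ and $D$, and we make no claim of computational efficiency.

## 6 Conclusion

For Lipschitz losses, a known Lipschitz mechanism keeps the learning exponent above $3/8$ even when it cannot be inverted. Hidden variables nevertheless have a polynomial cost, and one confounder already attains the worst exponent. Under the squared loss with Lipschitz predictors, that cost disappears from the exponent once the mechanism is $C^{1,1}$. Efficient algorithms attaining these rates remain open.

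## Appendix A. Preliminary: Entropy of the Smoothed Model

Write $\pi_Q=f_\sharp Q*\gamma_h$. Put $\bar Q=Q$ if $\beta=0$, and let $\bar Q$ be the uniform distribution if $\beta>0$.

**Lemma 1 (Entropy bound).** *Fix $\kappa>0$. Let $f\in\mathcal F_\alpha$, let $h\le1$ be a power of two, and let $m\ge h^{-1-\kappa}$. There is a set $\mathcal N$ of at most $e^{Cm}$ functions such that, for every $Q\in\mathcal Q_\beta$, some $u\in\mathcal N$ satisfies*
$$\int\frac{(u-\pi_Q)^2}{\pi_{\bar Q}}\le Ch^{-3}m^{-2t-1}.$$
*The constant may depend on $\kappa$, but not on $h$ or $m$.*

*Proof.* Rounding up, assume $m=2^J$ with $J\ge1$. Set $\zeta=1/(1+\kappa)$ and $j_0=\lceil J(1+\zeta)/2\rceil$. Then $j_0\le J$ and $2^{-j_0}\le m^{-\zeta}\le h$.

Fix an integer $k_1\ge t(1+\zeta)/(1-\zeta)$. If $\rho\le2^{-j_0}$, then $h\ge\rho^{2\zeta/(1+\zeta)}$, and so
$$(\rho/h)^{k_1}\le\rho^\alpha\le\rho^\alpha/h. \tag{2}$$
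Unless a degree is specified, "polynomial" below means a univariate polynomial of degree less than $k_1\lceil\alpha\rceil$. This number exceeds $\beta$.

*Step 1: Local polynomial approximation.* Partition $[0,1]$ into dyadic *blocks* $B$ of length $h$, and $[0,1]^M$ into cubes $\mathbf B=B_1\times\dots\times B_M$ with centers $s_{\mathbf B}$. Let $F_z(s)=\gamma_h(z-f(s))$. With $v=|z-f(s_{\mathbf B})|/h$, define
$$\Gamma^\pm_{\mathbf B}(z)=h^{-D}\exp\big(-v^2/2\pm C_1(1+v)\big).$$
For $C_1$ large enough, the following hold.

1. $\Gamma_{\mathbf B}^-(z)\le F_z\le\Gamma_{\mathbf B}^+(z)$ on $\mathbf B$, and $\int(\Gamma_{\mathbf B}^+)^2/\Gamma_{\mathbf B}^-\,dz\le C$.
2. On any axis-parallel segment in $\mathbf B$ of length $\rho\le2^{-j_0}$, the function $F_z$ is within $\Gamma_{\mathbf B}^+(z)\rho^\alpha/h$ of a polynomial.

The first property holds because $|f(s)-f(s_{\mathbf B})|\le Ch$ on $\mathbf B$.

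For the second, let $T$ be the Taylor polynomial of $f$ of degree $\lceil\alpha\rceil-1$ along the segment, at an endpoint $s_0$. Then $|f-T|\le C\rho^\alpha$ and $|T-f(s_0)|\le C\rho$. Within distance $Ch$ of $f(s_{\mathbf B})$, the derivatives of $\gamma_h(z-\cdot)$ of order $l\le k_1$ are at most $Ch^{-D-l}e^{-v^2/2+Cv}$. Replace $f$ by $T$, and then replace $\gamma_h(z-\cdot)$ by its Taylor polynomial of degree $k_1-1$ at $f(s_0)$. The total error is at most
$$Ch^{-D}e^{-v^2/2+Cv}\big(\rho^\alpha/h+(\rho/h)^{k_1}\big),$$
and (2) gives the claim.

*Step 2: Expansion of one marginal.* Let $q$ and $\bar q$ be corresponding marginals of $Q$ and $\bar Q$, so $q\le C\bar q$. On each dyadic interval of length $2^{-j}$, let $\Pi_jq$ be the polynomial that has the same integrals against polynomials as $q$. Put
$$q^{[j_0]}=\Pi_{j_0}q,\qquad q^{[j]}=\Pi_jq-\Pi_{j-1}q\quad(j_0<j\le2J).$$
For $j>j_0$, the restriction of $q^{[j]}$ to a dyadic interval of length $2^{1-j}$ is polynomial on each half and orthogonal to all polynomials.

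Rescaling fixed bases of these finite-dimensional spaces, write $q^{[j]}=\sum_{\lambda\in\Lambda_j}\theta_\lambda e_\lambda$. Here $|\Lambda_j|\asymp2^j$, $\|e_\lambda\|_1=1$, and each $e_\lambda$ is supported in one block. For $j>j_0$, each $e_\lambda$ is supported in an interval of length $2^{1-j}$ and annihilates polynomials.

On each of its intervals, $\Pi_j$ is bounded in total variation and reproduces polynomials. Hence $|q-\Pi_jq|(B)\le C2^{-j\beta}\bar q(B)$, using Taylor's theorem for $q$ when $\beta>0$. Equivalence of norms in finite dimension gives
$$\sum_{\lambda\in\Lambda_j:\ e_\lambda\text{ supported in }B}|\theta_\lambda|\le A_j\,\bar q(B),\qquad A_{j_0}=C,\quad A_j=C2^{-j\beta}\ \ (j>j_0). \tag{3}$$

*Step 3: Random quantization.* Consider the random function that equals $A_j\operatorname{sign}(\theta_\lambda)e_\lambda$ with probability $|\theta_\lambda|/A_j$ for each $\lambda\in\Lambda_j$, and is zero otherwise. Its mean is $q^{[j]}$. Average $N_j$ independent copies, where
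$$N_j=\begin{cases}\lceil m^{2t+1}\rceil,&j=j_0,\\ \lceil m\,2^{(2t+1)(J-j)}\rceil,&j_0<j\le J,\\ \lceil m\,(j-J)^{-3}\rceil,&J<j\le2J.\end{cases}$$
Let $\nu$ be the sum of these averages, drawn independently over $j$, and view it as a signed measure. Then $\mathbb E\nu=\Pi_{2J}q$.

The $j$th average lies in a set of size at most $\binom{N_j+2|\Lambda_j|}{N_j}$ that does not depend on $q$. Apply $\log\binom{a+b}{a}\le a\log(e(1+b/a))$, with $a=2|\Lambda_j|$ for $j\le J$ and $a=N_j$ for $j>J$. The logarithm of the number of possible $\nu$ is at most
$$C2^{j_0}J+C\sum_{j_0<j\le J}2^j(1+J-j)+C\sum_{J<j\le2J}N_j(j-J)\le Cm. \tag{4}$$

Let $F$ be a bounded measurable function on $B$ with values in a finite-dimensional Hilbert space. Independence and (3) give
$$\mathbb E\Big\|\int_BF\,d(\nu-\Pi_{2J}q)\Big\|^2\le\bar q(B)\sum_j\frac{A_j^2}{N_j}\max_{\lambda\in\Lambda_j}\Big\|\int_B Fe_\lambda\Big\|^2. \tag{5}$$
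Since $\sum_jA_j^2/N_j\le CJ^4/m\le Cm^{-\zeta}\le Ch$, it follows that
$$\mathbb E\Big\|\int_BF\,d\nu\Big\|^2\le C\,\bar q(B)\,(\bar q(B)+h)\,\sup_B\|F\|^2. \tag{6}$$

Now suppose that $F$ is real, that $|F|\le1$, and that $F$ is within $\rho^\alpha/h$ of a polynomial on every subinterval of length $\rho\le2^{-j_0}$. Then $|\int_BFe_\lambda|\le C2^{-j\alpha}/h$ for $j>j_0$. Also $|\int_BF\,d(q-\Pi_{2J}q)|\le Cm^{-2t}\bar q(B)/h$. By (5),
$$\mathbb E\Big|\int_BF\,d(\nu-q)\Big|^2\le\frac{C\bar q(B)}{h^2}\Big(m^{-2t-1}+\sum_{j>j_0}\frac{2^{-2jt}}{N_j}+m^{-4t}\Big)\le\frac{C\bar q(B)}{h^2m^{2t+1}}. \tag{7}$$
For the last inequality, the $j$th summand is at most $m^{-2t-1}2^{-(J-j)}$ when $j\le J$, and at most $m^{-2t-1}2^{-2t(j-J)}(j-J)^3$ when $j>J$.

*Step 4: Products.* Quantize the marginals $q_1,\dots,q_M$ independently, and set $u(z)=\int F_z\,d\nu_1\cdots d\nu_M$. By (4), $u$ lies in a set $\mathcal N$ of size at most $e^{Cm}$ that does not depend on $Q$. Telescoping gives $u-\pi_Q=\sum_i\sum_{\mathbf B}U_{i,\mathbf B}$, where
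$$U_{i,\mathbf B}(z)=\int_{\mathbf B}F_z\,d\nu_1\cdots d\nu_{i-1}\,d(\nu_i-q_i)\,dq_{i+1}\cdots dq_M .$$
Apply (7) in coordinate $i$, as Step 1 permits. Use Minkowski's inequality in the later coordinates. Then apply (6) in coordinates $i-1,\dots,1$, taking as Hilbert space the $L^2$ space of the randomness already used. This yields
$$\mathbb EU_{i,\mathbf B}^2\le\frac{C(\Gamma^+_{\mathbf B})^2\,\bar Q(\mathbf B)\,w_{i,\mathbf B}}{h^2m^{2t+1}},\qquad w_{i,\mathbf B}=\prod_{l\ne i}\big(\bar q_l(B_l)+h\big).$$
Note that $\sum_{\mathbf B}w_{i,\mathbf B}=2^{M-1}/h$. By the Minkowski and Cauchy–Schwarz inequalities,
$$\mathbb E\Big(\sum_{\mathbf B}U_{i,\mathbf B}\Big)^2\le\frac{C}{h^2m^{2t+1}}\Big(\sum_{\mathbf B}\bar Q(\mathbf B)\Gamma^-_{\mathbf B}\Big)\Big(\sum_{\mathbf B}w_{i,\mathbf B}\frac{(\Gamma^+_{\mathbf B})^2}{\Gamma^-_{\mathbf B}}\Big).$$
The first sum on the right is at most $\pi_{\bar Q}(z)$. Divide by $\pi_{\bar Q}(z)$, integrate over $z$, and combine the $M$ values of $i$. The asserted bound holds in expectation, and hence for some realization of $u$. ∎

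**Consequences.** Take $m=m(h)$ from (1), so that $h^{-3}m^{-2t-1}\le\epsilon_h^2$. By Cauchy–Schwarz, $\mathcal N$ is an $L^1$-net of radius $C\epsilon_h$ and size at most $\exp(Cn\epsilon_h^2)$.

If $\beta=0$, we also have $(\sqrt{u_+}-\sqrt{\pi_Q})^2\le(u-\pi_Q)^2/\pi_Q$. Replacing each $u$ that is used by a nearby model density gives a Hellinger net of densities satisfying the same bounds.

Finally, since $\kappa\le1/2$, (1) gives $\epsilon_{h/2}\le2^{3/4}\epsilon_h$. Therefore
$$\sum_{j\ge0}h_j\epsilon_{h_j}\le Ch_0\epsilon_{h_0}. \tag{8}$$

## Appendix B. Details and Proofs of Theorem 2

**Lemma 2 (Multiscale bound).** *If $\mu$ is a difference of two probability measures and $\psi$ is bounded and 1-Lipschitz, then*
$$|\mu(\psi-\psi*\gamma_{h_0})|\le C\sum_{j=1}^{J_n}h_j\|\mu*\gamma_{h_j}\|_1+C/n .$$

*Proof.* Since $\gamma_{h_{j-1}}=\gamma_{\sqrt3h_j}*\gamma_{h_j}$,
$$\psi-\psi*\gamma_{h_0}=\sum_{j=1}^{J_n}(\psi-\psi*\gamma_{\sqrt3h_j})*\gamma_{h_j}+(\psi-\psi*\gamma_{h_{J_n}}).$$
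Integrate against $\mu$, and use $\|\psi-\psi*\gamma_h\|_\infty\le\sqrt D\,h$ and $h_{J_n}\le1/n$. ∎

*Proof of Theorem 2.* Condition on $\hat f$. The choice of $h_0$ gives $m(h_0)\asymp h_0^{-p}$. With $r=r(t,p)$, it follows that
$$h_0\epsilon_{h_0}\asymp h_0^{1-p/2}n^{-1/2}\asymp n^{-r}.$$

*The seminorm controls the risk within the model.* Let $\mu=\hat f_\sharp Q-\hat f_\sharp Q'$ with $Q,Q'\in\mathcal Q_\beta$. Choose $u,u'\in\mathcal N_j$ close to the two smoothed densities. Testing against $\operatorname{sign}(u-u')$ gives
$$\|\mu*\gamma_{h_j}\|_1\le\max_{\tau\in\mathcal T_j}|\mu\tau|+C\epsilon_{h_j}.$$
Write $\ell_g=\phi+\psi$, where $\phi\in\mathcal L_0$, $\|\psi\|_\infty\le h_0$, and $\psi$ is $2L_\ell$-Lipschitz. We have $|\mu(\psi*\gamma_{h_0})|\le h_0\|\mu*\gamma_{h_0}\|_1$. Lemma 2 and (8) now give
$$\sup_g|\mu\ell_g|\le C\|\mu\|_*+Cn^{-r}. \tag{9}$$

*Estimation error.* The functions in $\mathcal T_j$ are bounded by 1, and $\log|\mathcal T_j|\le Cn\epsilon_{h_j}^2$. The maximal inequality for finite classes gives $\mathbb E\max_{\mathcal T_j}|(P_n-P)\tau|\le C\epsilon_{h_j}$.

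The sup-norm entropy of $\mathcal L_0$ at radius $\epsilon$ is at most $C\max(\epsilon,h_0)^{-p}$. Since $p>2$, Dudley's entropy integral gives
$$\mathbb E\max_{\mathcal L_0}|(P_n-P)\phi|\le Ch_0^{1-p/2}n^{-1/2}.$$
Thus $\mathbb E\|P_n-P\|_*\le Cn^{-r}$. Changing one observation changes this seminorm by at most $C/n$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\|P_n-P\|_*\le Cn^{-r}+C\sqrt{\log(1/\delta)/n}. \tag{10}$$

*Approximation error.* Take $\eta'>\eta$ and a model distribution $P_0$ with $W_1(P,P_0)\le\eta'$. The functions in $\mathcal T_j$ are bounded by 1 and are $C/h_j$-Lipschitz, so
$$\|P-P_0\|_*\le C\eta'+C\sum_j\min(h_j,\eta')\le C\eta'\log(e+1/\eta'). \tag{11}$$

By Step 2 of the method, $\|\hat P-P_0\|_*\le2\|P_n-P_0\|_*+1/n$. Apply (9) to $\hat P-P_0$, and use (10), (11) and $\sup_g|(P_0-P)\ell_g|\le L_\ell\eta'$. Letting $\eta'\downarrow\eta$ bounds $\sup_g|\check R(g)-R(g)|$. The excess risk is at most twice this quantity plus $1/n$. ∎

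## Appendix C. Details and Proofs of Theorem 3

The upper bounds follow by integrating the tail bound of Theorem 2 with $\hat f=f$. For (b), take the losses to be all 1-Lipschitz functions on $\mathcal Z$ that vanish at the origin, with $p=D$.

The construction for the lower bounds works for any $d\ge2$, and Appendix D reuses it.

### C.1 The mechanism

Fix $\kappa>0$, an integer $k_0>t(1+1/\kappa)$, and the following smooth functions:

- a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$, orthogonal to all polynomials of degree less than $k_0$;
- a probability density $\chi$ supported in $[1/4,3/4]$, with $\chi_h(x)=\chi(x/h)/h$;
- a nonzero $w\in C_c^\infty((0,1)^{d-1})$;
- a function $\sigma:\mathbb R\to[-1,1]$ with $\sigma(y)=\operatorname{sign}y$ for $|y|\ge1$.

Let $N$ be a large power of two, and let $K$ be an integer with $N^\kappa\le K\le N^{d-1}$. For a small constant $c_0\le1/2$, put
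$$h=\frac1{8N},\quad\rho=\frac hK,\quad a=c_0\rho^\alpha,\quad b=c_0\rho^\beta,\quad\theta=\frac{abN}K,\quad\Delta=\theta\sqrt K .$$
Then
$$\theta^2h\asymp N^{1-2t}K^{-2t-2},\qquad\Delta=c_0^2\,8^{-t}N^{1-t}K^{-t-1/2}. \tag{12}$$
The choice of $k_0$ ensures that $K^{-k_0}\le ab$ for large $N$.

Divide $[1/4,1/2]$ into $N$ windows $E_l$ of length $2h$. Divide the left half of each $E_l$ into $K$ intervals of length $\rho$. Let $\psi_{lk}$ be $\psi$ moved to the $k$th interval by an affine change of variable.

Write $x'=(x_2,\dots,x_d)$. Divide $[0,1]^{d-1}$ into $N^{d-1}$ cubes of side $1/N$, and let $w_i$ be $w$ moved to the $i$th cube in the same way. Let $(\mathsf W_{ki})$ be a Sylvester–Hadamard matrix of order $N^{d-1}$, so its entries are $\pm1$ and its rows are orthogonal. For $k\in[K]$, define
$$v_k=\sum_i\mathsf W_{ki}w_i,\qquad \tilde w_i=N^{-1}\partial_{x_2}w_i,\qquad\tilde v_k=N^{-1}\partial_{x_2}v_k .$$
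Each of the families $\{v_k\}$ and $\{\tilde v_k\}$ is uniformly bounded and orthogonal in $L^2$.

Set $V(s,x')=\sum_{l,k}\psi_{lk}(s)v_k(x')$. The ICs are $S_1,\dots,S_D,H$, and any further ICs are ignored. The mechanism is defined by
$$\begin{aligned}&Y=4S_D-2,\qquad X_1=S_1+hH,\qquad X_j=S_j\quad(3\le j\le d),\\&X_2+a\,\sigma(Y)\,V(S_1,X_2,\dots,X_d)=S_2 .\end{aligned} \tag{13}$$
Substituting $S_1=X_1-hH$ exhibits $H$ as a common cause of $X_1$ and $X_2$.

The derivatives of $a\sigma V$ of order $j$ are $O(a\rho^{-j})$. For small $c_0$, the left side of the last equation therefore has $X_2$-derivative in $[1/2,3/2]$. It also fixes 0 and 1, so the equation has a unique solution $X_2\in[0,1]$. Implicit differentiation shows that the derivatives of $X_2-S_2$ of order $j$ are again $O(a\rho^{-j})$. By interpolation, its $C^\alpha$ norm is $O(a\rho^{-\alpha})=O(1)$. Hence (13) defines a member of $\mathcal F_\alpha$.

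Let $S_2,\dots,S_d$ be uniform, and let $H$ have density $\chi$. Let $Y$ have a fixed smooth symmetric density supported in $1\le|y|\le2$. For a sign array $\omega$, let $S_1$ have density
$$q_\omega=1+b\sum_{l,k}\omega_{lk}\psi_{lk}.$$
These product distributions belong to $\mathcal Q_\beta$. From now on $\omega$ is uniformly random, and $\mathbb E$ averages over both $\omega$ and the data.

### C.2 The observed distribution

Given $S_1=s$ and $Y$, the variables $X_1$ and $X'$ are independent. Their densities are $\chi_h(x_1-s)$ and $1+a\sigma(Y)\partial_{x_2}V(s,x')$. Therefore the density of $X$ given $Y$, on $\mathbb R\times[0,1]^{d-1}$, is $\mu_\omega(x_1)+\operatorname{sign}(Y)\,\xi_\omega(x)$. Here $\mu_\omega=q_\omega*\chi_h$ and
$$\xi_\omega(x)=aN\sum_{l,k}\big[\psi_{lk}*\chi_h+b\,\omega_{lk}\,\psi_{lk}^2*\chi_h\big](x_1)\ \tilde v_k(x'). \tag{14}$$

The function $\xi_\omega$ is supported in $\Omega=[1/4,1/2]\times[0,1]^{d-1}$. On $\Omega$ we have $1/2\le\mu_\omega\le3/2$. Also $|\xi_\omega|\le CaN\le1/4$ for small $c_0$.

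Both convolutions in (14) are supported in $E_l$, at distance at least $h/4$ from its ends. Taylor expansion of $\chi_h$ and the vanishing moments of $\psi$ give the first bound below. The second follows from $\|\chi_h\|_\infty\le C/h$.
$$|\psi_{lk}*\chi_h|\le CK^{-k_0-1}\le Cab/K,\qquad0\le\psi_{lk}^2*\chi_h\le C/K. \tag{15}$$

### C.3 What the data reveal

Let $\bar\xi=\mathbb E[\xi_\omega\mid\text{data}]$ and $\varepsilon=\sqrt{n\theta^2h}+K^{-2}$.

**Lemma 3.** *We have $\mathbb E\|\bar\xi\|_2^2\le C\varepsilon\Delta^2$. Every data-dependent 1-Lipschitz function $\hat g$ satisfies $\mathbb E\int\hat g\,\xi_\omega\le C\sqrt\varepsilon\,\Delta/N$.*

*Proof.* By (15), flipping $\omega_{lk}$ changes the conditional density of $X$ by at most $C\theta$. The change is confined to $E_l\times[0,1]^{d-1}$, where the density is at least $1/4$. The Kullback–Leibler divergence per observation is thus at most $C\theta^2h$.

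Let $\bar\omega_{lk}=\mathbb E[\omega_{lk}\mid\text{data}]$. Then $\mathbb E|\bar\omega_{lk}|$ is the total variation distance between the laws of the data given $\omega_{lk}=1$ and given $\omega_{lk}=-1$. By convexity and Pinsker's inequality,
$$\mathbb E\bar\omega_{lk}^2\le\mathbb E|\bar\omega_{lk}|\le C\sqrt{n\theta^2h}.$$

By (14), $\bar\xi=\sum_k z_k(x_1)\tilde v_k(x')$ for certain functions $z_k$. By (15) and $a\le1/K$, we have $|z_k|\le C\theta(|\bar\omega_{lk}|+1/K)$ on $E_l$. Put $\Xi=\sum_kz_kv_k$, so that $\bar\xi=N^{-1}\partial_{x_2}\Xi$. Orthogonality gives
$$\mathbb E\|\bar\xi\|_2^2+\mathbb E\|\Xi\|_2^2\le C\theta^2K\varepsilon=C\varepsilon\Delta^2 .$$
Finally, $\mathbb E\int\hat g\,\xi_\omega=\mathbb E\int\hat g\,\bar\xi$. Integration by parts in $x_2$ bounds $\int\hat g\,\bar\xi$ by $\|\Xi\|_1/N\le\|\Xi\|_2/N$. ∎

### C.4 What the best predictor gains

Let $\zeta_l(x_1)=\min\{1,\,4\operatorname{dist}(x_1,\mathbb R\setminus E_l)/h\}$, and define
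$$g_\omega(x)=\sum_{l,i}\operatorname{sign}\Big(\sum_k\omega_{lk}\mathsf W_{ki}\Big)\zeta_l(x_1)\tilde w_i(x').$$

**Lemma 4.** *There are constants $c_1,c_2>0$ such that $\mathbb E\int g_\omega\xi_\omega\ge c_1\Delta$, and $\tau g_\omega\in\mathcal G_{\rm Lip}$ for $0\le\tau\le c_2/N$. Moreover, $|g_\omega|\le C$.*

*Proof.* The summands of $g_\omega$ are bounded, are $CN$-Lipschitz, and are nonzero on disjoint sets. This proves the last two claims.

The function $\zeta_l$ equals 1 on the supports of the convolutions in (14) with index $l$. Since $\int\psi_{lk}=0$ and $\int\psi_{lk}^2=\rho\|\psi\|_2^2$,
$$\int g_\omega\xi_\omega=abN\rho\,\|\psi\|_2^2\sum_{l,i}\|\tilde w_i\|_2^2\,\Big|\sum_k\omega_{lk}\mathsf W_{ki}\Big| .$$
Here $abN\rho=\theta/(8N)$, there are $N$ windows, and $\sum_i\|\tilde w_i\|_2^2$ is a positive constant. By Khintchine's inequality, each absolute value has mean at least $\sqrt{K/2}$. ∎

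### C.5 Completion of the proof

*Part (a).* If $|g|\le1\le|y|$, then $|y-g|=|y|-g\operatorname{sign}y$. Hence $R(g)=\mathbb E|Y|-\int g\,\xi_\omega$ on $\mathcal G_{\rm Lip}$. Compare any learner with $(c_2/N)g_\omega$. By Lemmas 3 and 4, its average excess risk is at least
$$(c_1c_2-C\sqrt\varepsilon)\,\Delta/N. \tag{16}$$
Take $\kappa=1$ and $K=N^{d-1}$. By (12),
$$\theta^2h\asymp N^{3-(2t+2)d},\qquad \Delta/N\asymp N^{-((2t+1)d-1)/2}.$$
Let $N$ be the least power of two above $C'n^{1/((2t+2)d-3)}$. For a large constant $C'$, the quantity $\varepsilon$ is small, and (16) is at least
$$c\,n^{-\frac{(2t+1)d-1}{(4t+4)d-6}}=c\,n^{-r(t,d)} .$$

*Part (b).* Use the same construction with $D$ in place of $d$, delete the label and its IC, and set $\sigma\equiv1$. There are now $D+1$ ICs, and the observation has law $P_\omega$ with density $\mu_\omega+\xi_\omega$. Lemmas 3 and 4 are unchanged.

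Since $\int\tilde w_i=0$, every function $g=(c_2/N)g_{\omega'}$ satisfies $P_\omega g=\int g\,\xi_\omega$. Given an estimator $\hat P$, let $\hat g$ maximize $\hat Pg$ over these finitely many functions. Then
$$\int\big((c_2/N)g_\omega-\hat g\big)\xi_\omega\le2W_1(\hat P,P_\omega).$$
The mean of the left side is at least (16), which proves (b).

*A single mechanism when $\beta=0$.* For each large $j$, let $h^{(j)},\rho^{(j)},a^{(j)},V^{(j)}$ be the objects above for $N=2^j$. Choose disjoint intervals $I_j\subset(1,2)$ of length $\asymp j^{-2}$. Let $\varsigma_j$ be a rescaled copy of a fixed $[0,1]$-valued bump, supported in $I_j$ and equal to 1 on its middle third. In (13), make the replacements
$$h\ \to\ \sum_j\varsigma_j(|Y|)\,h^{(j)},\qquad aV\ \to\ \sum_j\varsigma_j(|Y|)\,a^{(j)}V^{(j)}.$$

The $i$th derivative of $\varsigma_j$ is $O(j^{2i})$, while $\rho^{(j)}\le h^{(j)}\le2^{-j}$. The $C^\alpha$ bounds of Section C.1 therefore hold uniformly in $j$. The resulting perturbations of the affine part of the mechanism have disjoint supports, and their derivatives of order less than $\alpha$ tend to zero as $j\to\infty$. So the combined mechanism lies in $\mathcal F_\alpha$.

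Let $Y$ be symmetric, with $|Y|$ uniform on the middle third of $I_j$. This is allowed in $\mathcal Q_0$ and reproduces the construction for $N=2^j$, whose analysis used only symmetry and $1\le|Y|\le2$. ∎

## Appendix D. Details and Proofs of Theorems 1 and 4

### D.1 Two inequalities for the squared loss

Let $g^*$ minimize the risk over the compact convex class $\mathcal G_{\rm Lip}$. Let $\check g$ minimize $\hat P\ell_g$ to accuracy $1/n$, for some distribution $\hat P$. Put $\phi=\ell_{\check g}-\ell_{g^*}$ and $\mathcal E=P\phi$. The function $\phi$ is bounded by $C$ and is $C$-Lipschitz. Convexity gives $\|\check g-g^*\|_{L^2(P)}^2\le\mathcal E$. Hence
$$\mathcal E\le(P-\hat P)\phi+1/n,\qquad P\phi^2\le C\mathcal E. \tag{17}$$
For densities $\pi,\pi'$, the identity $\pi'-\pi=2\sqrt\pi(\sqrt{\pi'}-\sqrt\pi)+(\sqrt{\pi'}-\sqrt\pi)^2$ gives, for any bounded $\varphi$,
$$\Big|\int\varphi\,(\pi'-\pi)\Big|\le2\|\varphi\|_{L^2(\pi)}\mathrm{Hel}(\pi,\pi')+\|\varphi\|_\infty\mathrm{Hel}(\pi,\pi')^2. \tag{18}$$

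### D.2 Proof of Theorem 1

*Upper bounds.* Let $h_j=2^{-j}h_0$ for $j\ge0$, where $h_0\le1$ is a power of two. Let $U_j$ be the Hellinger distance between the cell probabilities of $\hat Q$ and $Q$ on the grid of side $h_j$. Squared Hellinger distance is subadditive over products and is bounded by the $\chi^2$ divergence. Hence $\mathbb EU_j^2\le M/(nh_j)$.

For a $C$-Lipschitz function $F$ on $[0,1]^M$, let $F_j$ take on each cell the value of $F$ at its center. Then $\|F_j-F_{j-1}\|_\infty\le Ch_j$. Simultaneously for all such $F$,
$$|(\hat Q-Q)(F-F_0)|\le C\sum_{j\ge1}h_jU_j .$$
The right side has mean at most $C\sqrt{h_0/n}$. For $h_0=1$ the function $F_0$ is constant, and taking $F=\ell_g\circ f$ proves the rate $n^{-1/2}$.

For the squared loss, take $F=\phi\circ f$. By (17), $QF_0^2\le C(\mathcal E+h_0^2)$. Applying (18) to $F_0$ and the cell probabilities gives
$$\mathcal E\le C(\sqrt{\mathcal E}+h_0)U_0+CU_0^2+C\sum_{j\ge1}h_jU_j+C/n .$$
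Absorbing the term containing $\sqrt{\mathcal E}$, we obtain
$$\mathcal E\le C\Big(h_0^2+U_0^2+\sum_{j\ge1}h_jU_j+1/n\Big). \tag{19}$$
Taking $h_0\asymp n^{-1/3}$ gives $\mathbb E\mathcal E\le Cn^{-2/3}$.

*Lower bound.* Fix $\varsigma\in C_c^\infty(0,1)$ with $0\le\varsigma\le1$ and $\varsigma=1$ on $[1/8,7/8]$. Let $h=1/(8N)$ be small. The equations
$$Y=2S_D-1,\qquad X_1+hY\varsigma(X_1)=S_1,\qquad X_j=S_j\quad(2\le j\le d)$$
define an injective member of $\mathcal F_\alpha$. Let $Y$ be uniform on $\{-1,1\}$, and let $S_2,\dots,S_d$ be uniform on $[0,1]$. With $\psi$ from Section C.1 and $s_l=1/4+4lh$, give $S_1$ the density $1+c_0h\sum_{l=0}^{N-1}\omega_l\psi((s-s_l)/h)$.

The density of $X_1$ given $Y=y$ is then
$$1+hy\varsigma'(x)+c_0h\sum_l\omega_l\,\psi\big((x+hy-s_l)/h\big).$$
For small $c_0$ and $h$, these densities are at least $1/2$ on $[0,1]$, and the regression function belongs to $\mathcal G_{\rm Lip}$. The excess risk is therefore at least half the squared $L^2([0,1]^d)$ distance to the regression function.

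On $x_1\in[s_l-h,s_l+2h]$, the regression function depends on $\omega$ only through $\omega_l$. The two shifted bumps there have disjoint supports. Flipping $\omega_l$ thus changes the regression function by at least $ch^3$ in squared $L^2$ distance, at a Kullback–Leibler cost of at most $Cnh^3$. Assouad's lemma with $h\asymp n^{-1/3}$ gives excess risk at least $cNh^3\asymp n^{-2/3}$. ∎

### D.3 Proof of Theorem 4

*Upper bound for $1\le\alpha<2$.* We use the following result of Birgé (2006). For any finite set $\mathcal N$ of densities, there is an estimator $\hat\pi$ based on $n$ independent draws such that, for every true density $\pi$,
$$\mathbb E\,\mathrm{Hel}(\hat\pi,\pi)^2\le C\Big(\min_{u\in\mathcal N}\mathrm{Hel}(u,\pi)^2+\frac{1+\log|\mathcal N|}n\Big),$$
where $C$ is universal.

Take a power of two $h_0\le1$ with $h_0\asymp n^{-(2\alpha+1)/(4\alpha+7)}$. In (1), take $\kappa=\min\{1/2,\,5/(2\alpha+1)-1\}$, which is positive. Then $m(h_0)\asymp h_0^{-5/(2\alpha+1)}\asymp nh_0^2$, so $\epsilon_{h_0}\asymp h_0$.

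Adding Gaussian noise to the data produces a sample from $P*\gamma_{h_j}$. Birgé's result and the Hellinger nets of Appendix A give estimators $\hat\pi_j$ with $\mathbb E\,\mathrm{Hel}(\hat\pi_j,P*\gamma_{h_j})^2\le C\epsilon_{h_j}^2$. Replace the objective in Step 2 of the method by
$$\sum_{j=0}^{J_n}h_j\,\mathrm{Hel}(f_\sharp Q*\gamma_{h_j},\hat\pi_j).$$
Put $U_j=\mathrm{Hel}(\hat P*\gamma_{h_j},P*\gamma_{h_j})$ for $j\le J_n$. The triangle inequality, Minkowski's inequality and (8) give
$$\mathbb E\Big(\sum_{j=0}^{J_n}h_jU_j\Big)^2\le Ch_0^4,\qquad\text{and in particular}\qquad\mathbb EU_0^2\le Ch_0^2 .$$

By (17) and the Lipschitz property, $(P*\gamma_{h_0})\phi^2\le C(\mathcal E+h_0^2)$. Bound $(P-\hat P)(\phi*\gamma_{h_0})$ by (18). Bound the remainder by Lemma 2, using $\|\pi-\pi'\|_1\le2\,\mathrm{Hel}(\pi,\pi')$. This gives (19) again, with the sum ending at $J_n$. Therefore
$$\mathbb E\mathcal E\le Ch_0^2\asymp n^{-(4\alpha+2)/(4\alpha+7)}.$$

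*Lower bound for $1\le\alpha<2$.* Use Appendix C with $\beta=0$, $\kappa=(4-2\alpha)/(2\alpha+1)$ and $K=\lceil N^\kappa\rceil$. Since $0<\kappa\le2/3$, we have $K\le N\le N^{d-1}$. By (12),
$$\Delta\le1/N,\qquad\Delta\asymp1/N,\qquad\theta^2h\asymp N^{-(4\alpha+7)/(2\alpha+1)} .$$
With $\bar y=\mathbb E|Y|\in[1,2]$, the squared-loss risk is
$$R(g)=\mathbb EY^2-2\bar y\int g\,\xi_\omega+\int g^2\mu_\omega .$$
For a small constant $c_3\le c_2$, Lemma 4 shows that $c_3\Delta g_\omega\in\mathcal G_{\rm Lip}$ and
$$\mathbb ER(c_3\Delta g_\omega)-\mathbb EY^2\le(-2c_1c_3+Cc_3^2)\Delta^2\le-c_1c_3\Delta^2 .$$
For any learner, $\mu_\omega\ge1/2$ on $\Omega$ and Lemma 3 give
$$\mathbb ER(\hat g)-\mathbb EY^2\ge\mathbb E\int_\Omega\Big(\tfrac12\hat g^2-2\bar y\,\hat g\,\bar\xi\Big)\ge-8\,\mathbb E\|\bar\xi\|_2^2\ge-C\varepsilon\Delta^2 .$$
Let $N$ be the least power of two above $C'n^{(2\alpha+1)/(4\alpha+7)}$, with $C'$ large. Then $\varepsilon$ is small, and the average excess risk is at least $c\Delta^2\asymp n^{-(4\alpha+2)/(4\alpha+7)}$. The last part of Section C.5 combines these mechanisms into one that serves all $n$.

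*The case $\alpha\ge2$.* After enlarging $L$ by a constant factor, $\mathcal F_\alpha\subset\mathcal F_{\alpha'}$ for every $\alpha'\in[1,2)$. Letting $\alpha'\uparrow2$ in the upper bound gives $\mathfrak M_n\le n^{-2/3+o(1)}$. The mechanism in the proof of Theorem 1, with the extra ICs ignored, gives $\mathfrak M_n\ge cn^{-2/3}$. ∎
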